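# How Much of the Vista Number Does Topology Force?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-order manifold denoiser descends the distance to a noisy sample and leaves suboptimal critical points through precomputed tunnels. The number of tunnels at a landmark is controlled by the *vista number*, the largest number of points in which an affine normal space meets the manifold. We ask how much of this number is forced by the topology and the metric, and how much comes from the embedding. Morse theory suggests that it should be at least the total Betti number. We prove instead that every closed Riemannian manifold of Euler characteristic zero, in particular every odd-dimensional one, has a smooth isometric embedding in which each normal space meets it in exactly two points. For orientable manifolds other than rational homology spheres, vanishing Euler characteristic is also necessary. In even dimension $d$, some manifolds have vista number at least $d/4+2$ in every embedding, and a reduction to a theorem of Gromov gives the general upper bound $4d+2$.

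## 1. Introduction

Denoising a sample $x$ near a $d$-dimensional manifold $M\subset\mathbb R^D$ amounts to minimizing $\varphi_x(q)=\frac12\|q-x\|^2$ over $M$. Wang et al. (2025) do this with cheap gradient steps, supplemented by *tunnels* that lead out of suboptimal critical points. Their analysis introduces a new geometric quantity. If descent stops at $q$, the clean targets that could have stopped it there form the set $M\cap(q+N_qM)$. The largest size of this set is the *vista number*. A stable version of it bounds the number of tunnels per landmark, and it can be exponential in $d$.

The vista number belongs to an embedding, but the same Riemannian manifold has many embeddings. This raises a basic question: **how small can the vista number be made without changing the intrinsic geometry?**

There is a plausible answer. Each Morse function $\varphi_x$ has at least $b(M)$ critical points, where $b(M)$ is the total mod 2 Betti number. Targets and critical points range over the same manifold, so one expects some $q$ to be critical for at least $b(M)$ targets. The standard examples agree: the round sphere has vista number $2$, and a product of $d$ round circles has vista number $2^d$.

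This answer is wrong. Every flat torus and every closed hyperbolic $3$-manifold embeds isometrically with the vista number of the round sphere. More generally, the worst case over all closed $d$-manifolds of the best achievable vista number is

$$
2\quad\text{for odd }d,\qquad\qquad \Theta(d)\quad\text{for even }d .
$$

## 2. Relationship to the Literature

The vista number is due to Wang et al. (2025), who denote it by a dollar sign. We know of no earlier study of its minimum over embeddings.

The closest classical notion is *transnormality* (Robertson, 1964), which requires each normal space to be normal wherever it meets the manifold. The relation "$q$ is critical for $x$" is then symmetric, so the counting argument above is valid. In particular, a closed transnormal manifold with two points in each normal space is homeomorphic to a sphere. Morse theory also bounds the number of double normals (Takens & White, 1971) and of normals through one point (Panina & Siersma, 2023) from below in terms of Betti numbers. Our results show that the number of points in one normal space behaves differently.

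In even dimensions we use results on the multiplicity of maps $M^d\to\mathbb R^d$. Gromov (2010, p. 447) gives an upper bound. Karasev (2010) and Blagojević & Karasev (2016) give lower bounds from characteristic classes. The configuration spaces in Appendix E, and the nonvanishing of the class computed there, are Karasev's. We couple that class with the Euler class so that it counts zeros rather than arbitrary coincidences.

Our construction borrows the corrugations of convex integration (Gromov, 1986). Handing critical points from one local piece of a family to the next is in the spirit of wrinkling (Eliashberg & Mishachev, 1997). We also use disjoint cross-sections of flows (Bowen & Walters, 1972), positive definite kernels (Schoenberg, 1938), and the smooth isometric embedding theorem (Nash, 1956).

## 3. Problem Formulation

Throughout, $M$ is a closed connected smooth manifold of dimension $d\ge2$; in dimension one the round circle settles the question. Metrics and embeddings are smooth. For an embedding $\Phi:M\to\mathbb R^D$, put

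$$
V(q)=\{x\in M:\ \Phi(x)-\Phi(q)\perp d\Phi(T_qM)\},\qquad \operatorname{vis}(\Phi)=\sup_q\#V(q).
$$

The stable version $\operatorname{vis}^\eta_r(\Phi)$ allows the tangential part of $\Phi(x)-\Phi(q)$ to have norm up to $\eta$. It counts the intrinsic balls of radius $r$ needed to cover the resulting set, maximized over $q$.

A **landscape** is a smooth symmetric function $F:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal, such that $F(\cdot,x)$ has positive definite Hessian at $x$. We write

$$
s_q:M\to T_q^*M,\qquad s_q(x)=d_qF(q,x).
$$

An embedding has the landscape $F_\Phi(q,x)=\frac12\|\Phi(q)-\Phi(x)\|^2$, for which $V(q)=s_q^{-1}(0)$. A zero is *nondegenerate* if the derivative there is invertible. For $F_\Phi$, this means that the normal space meets the manifold transversally.

The point $q$ is a nondegenerate zero of $s_q$, and it is isolated uniformly in $q$. Since $s_q$ has mod 2 degree zero, it has another zero. Hence $\operatorname{vis}(\Phi)\ge2$. We call $q$ **simple** if $s_q$ has exactly one other zero and that zero is nondegenerate.

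We repeatedly use the following consequence of the inverse function theorem.

**Stability.** Consider maps depending continuously in $C^1$ on a compact parameter. Suppose each has exactly $k$ zeros in a compact, continuously varying region, all interior and nondegenerate. Then the same holds for every family that is uniformly $C^1$-close.

## 4. Vistas and Landscape Design

We first design a landscape and then find an embedding for it. This section is an overview; the proofs are in the appendix.

Let $\ell(q,x)$ be a radial potential well of radius one, whose gradient in $q$ takes every nonzero value exactly once as $x$ varies. For a function $h$ on $M$, consider $\ell(q,x)+h(q)+h(x)$. A monotone change of values makes this a landscape in which every noncritical point of $h$ is simple. However, a critical point of $h$ is critical for *every* target outside its well.

**Challenge I: Critical points cannot be removed.** They can, however, be moved, so that different targets use different critical points. When $\chi(M)=0$, we split the decrease of $h$ along a nonvanishing vector field among many thin layers. Each layer serves one ball of targets, in such a way that the critical point determines the target.

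**Challenge II: Distances are symmetric.** A correction at $(q,x)$ must be repeated at $(x,q)$, where it may create new zeros. We shrink the corrected region until the transposed copy is either constant in $q$ or dominated by the existing gradient.

**Challenge III: The landscape must be Euclidean.** Adding a sufficiently sharp kernel near the diagonal achieves this without changing any zero set. Nash's theorem then restores the metric through a $C^1$-small change.

We call these three steps Phases I, II and III.

## 5. Theoretical Analysis

**Main Results.**

**Theorem 1.** *If $\chi(M)=0$, then for every Riemannian metric $g$ there is an isometric embedding of $(M,g)$ into some $\mathbb R^D$ such that every affine normal space meets the image in exactly two points, both transversally.*

Let $\mu(M)$ be the least $m$ such that some smooth map $M\to\mathbb R^d$ has at most $m$ points in every fiber.

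**Theorem 2.** *Every $(M,g)$ has an isometric Euclidean embedding with $\operatorname{vis}(\Phi)\le\mu(M)+2$.*

Gromov's bound is $\mu(M)\le4d$ (Gromov, 2010, p. 447, as stated by Blagojević & Karasev, 2016, §1). It gives $\operatorname{vis}(\Phi)\le4d+2$, and we use it only for this consequence.

**Theorem 3.**

*(a) If $M$ is orientable and has an embedding of vista number $2$, then $\chi(M)=0$ or $M$ is a rational homology sphere.*

*(b) Let $d$ be even, and let $k$ be the largest power of two with $2k-2\le d$. Every embedding of $\mathbb{RP}^{2k-2}\times\mathbb{RP}^{d-2k+2}$ has vista number at least $k+1\ge d/4+2$.*

**Interpretation.** In Theorem 1 we have $V(q)=\{q,f(q)\}$ for a smooth map $f:M\to M$. If noiseless descent stops at $q$ without finding its target, then the target is $f(q)$. One tunnel per point suffices, and it lands exactly on the answer. The topology survives in the fibers of $f$: whenever $\varphi_x$ is Morse, at least $b(M)-1$ tunnels *arrive* at $x$, although only one leaves each point.

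These bounds pass to the stable vista number. By compactness, for every $r>0$ we have $\operatorname{vis}^\eta_r(\Phi)\le\operatorname{vis}(\Phi)$ once $\eta$ is small enough. The main theorem of Wang et al. (2025) allows $\eta=O(\sigma\sqrt{\log(1/\sigma)})$ at noise level $\sigma$. For small noise, its zero-order phase therefore needs at most two distance evaluations on the embeddings of Theorem 1.

## 6. Conclusions

Neither large Betti numbers nor the metric force a large vista number. Any obstruction requires nonzero Euler characteristic, and its cost grows at most linearly with the dimension.

The constructions are qualitative. We do not bound the ambient dimension, the reach or the admissible noise, so we do not obtain a faster denoiser for a given dataset. Quantifying those costs remains open, as does finding the sharp constant in even dimensions.

# Appendix

## A. Main Claims

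**Setting.** Fix an auxiliary metric with injectivity radius greater than $1$ that is Euclidean on a coordinate ball $B_4$ about a point $0$. One is obtained by rescaling any metric that is flat near $0$. Distances and gradients in Appendices A–C refer to this metric. Write $|x|=\operatorname{dist}(x,0)$ and $Y=M\setminus\{0\}$. Superscripts denote coordinates, and $e_1,\dots,e_d$ is the standard basis. Constants $c,C>0$ are independent of the small parameter $\theta$.

Choose a smooth $\lambda:(0,\infty)\to\mathbb R$ with $\lambda(t)=-t^{-2}$ for $t\le\frac12$, $\lambda''<0$ on $(0,1)$, and $\lambda'=0$ on $[1,\infty)$. Put

$$
\ell(q,x)=\lambda(\operatorname{dist}(q,x)),\qquad G_q(x)=\nabla_q\ell(q,x),\qquad S=G_0:Y\to\mathbb R^d .
$$

The map $G_q$ vanishes outside the open unit ball about $q$. It carries the punctured ball diffeomorphically onto $T_qM\setminus\{0\}$. Therefore

$$
G_q+v\ \text{ has exactly one zero, which is nondegenerate, for every }v\ne0. \tag{1}
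$$

For $|x|\le\frac12$ we have $S(x)=-2x/|x|^4$.

Fix an increasing diffeomorphism $\gamma_0:[0,3]\to[\frac52,3]$ that is the identity near $3$. Let $R_0(q)=\gamma_0(|q|)\,q/|q|$ on $B_3\setminus\{0\}$, and $R_0(q)=q$ outside $B_3$. This is a diffeomorphism $Y\to M\setminus\overline B_{5/2}$.

A **base pair** $(h,\epsilon)$ consists of a function $h\in C^\infty(M)$ with all critical points in $B_1$ and a number $\epsilon>0$, such that every critical point of

$$
u=\ell(\cdot,0)+h\circ R_0
$$

lies in the open set $O=\{|S^1|>10\epsilon,\ |S^d|>10\epsilon\}$. We also put $N=\{|S|<10\epsilon\}$. This set is the complement of a closed ball about $0$, so it is connected and has compact closure in $Y$.

A **correction** is a family $A=A_\theta(\xi,x)$ of smooth functions on $\mathbb R^d\times Y$, vanishing for $\xi$ outside a fixed compact subset of $B_1$, such that uniformly in $\xi$:

- **(C1)** $|A|+|\nabla_\xi A|\le C$ everywhere, and $|\langle x,\nabla_xA\rangle|\le C$ for $x$ in a fixed punctured neighborhood of $0$.
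- **(C2)** $\nabla_xA=0$ for $x\in O$, and $\nabla_xA\to0$ uniformly on compact subsets of $Y$ as $\theta\to0$.

Its **local model** is the family of maps

$$
m_\xi(x)=\theta S(x)+\nabla h(\xi)+\nabla_\xi A(\xi,x),\qquad |\xi|\le1,\quad x\in Y .
$$

The next three propositions are proved in Appendices B, C and D.

**Proposition A.1 (Phase I).** *If $\chi(M)=0$, there are a base pair and a correction such that, for small $\theta$, every $m_\xi$ has exactly one zero, which is nondegenerate.*

**Proposition A.2 (Phase II).** *Given a base pair and a correction, for all small $\theta$ there is a landscape $F$ with the following properties.*

1. *Every $q\notin B_\theta$ is simple.*
2. *For $q=\theta\xi\in B_\theta$, the zeros of $s_q$ other than $q$ are the zeros of $m_\xi$, with the same ones nondegenerate.*
3. *For $q\in B_\theta$ and $|x|>2\sqrt\theta$, and some function $b$,*
$$F(q,x)=\langle q,S(x)\rangle+h(q/\theta)+A(q/\theta,x)+b(x).$$

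A function has *finite rank* if it is a finite sum of products $a(q)b(x)$.

**Proposition A.3 (Phase III).** *Let $F$ be a landscape and $g$ a metric. Let $U,W\subset M$ be disjoint compact sets, possibly empty, such that $F$ has finite rank on a neighborhood of $U\times W$. Then there are a landscape $F^*$ and isometric embeddings $\Phi_i:(M,g)\to\mathbb R^{D_i}$ with the following properties.*

1. *The maps $s_q^*$ and $s_q$ have the same zeros, with the same ones nondegenerate.*
2. *$s_q^{\Phi_i}\to s_q^*$ in $C^1$, uniformly in $q$.*
3. *Near $U\times W$ we have $F_{\Phi_i}=\delta_iF+a_i(q)+b_i(x)$, with constants $\delta_i>0$.*

**Proof of Theorem 1.** Propositions A.1 and A.2 give a landscape in which every point is simple. Apply Proposition A.3 with $U=W=\emptyset$. By stability, every point is simple for $\Phi_i$ when $i$ is large. ∎

We will use the *disc theorem* (Hirsch, 1976, Ch. 8). Given two lists of equally many disjointly embedded closed $d$-discs in $M$, some diffeomorphism of $M$ carries the first list of embeddings to the second, after reflecting some of the discs if necessary.

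**Proof of Theorem 2.** Move the critical points of a Morse function into $B_1$, and use Lemma B.1 below to obtain a base pair $(h,\epsilon)$.

Let $T:M\to\mathbb R^d$ have fibers of size at most $\mu=\mu(M)$. By the constant rank theorem, $T$ has a regular point. Using the disc theorem and an affine change of the target, we may assume $T(x)=-x$ on $B_2$.

Choose a smooth positive function $\gamma$ on $(0,1]$ that first strictly decreases and then strictly increases. We require $\gamma=\lambda'$ wherever $\lambda'\ge9\epsilon$, and $\gamma(t)=t$ near $1$. Define

$$
\tilde S(x)=-\gamma(|x|)\,x/|x|\quad\text{on }B_1\setminus\{0\},\qquad \tilde S=T\quad\text{outside }B_1 .
$$

Then $\tilde S=S$ outside a compact subset of $N$. Inside $B_1$, a value of norm at least $1$ has at most one preimage under $\tilde S$. A value of norm less than $1$ has at most two there, and it had one under $T$. Thus the fibers of $\tilde S$ have at most $\mu+1$ points.

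Take $\zeta\in C_c^\infty(B_1)$ equal to $1$ near the critical points of $h$. Then

$$
A=\theta\,\zeta(\xi)\,\langle\xi,\tilde S(x)-S(x)\rangle
$$

is a correction. Let $F$ be the landscape given by Proposition A.2. Choose a constant $\Lambda\ge10\epsilon$ with $|m_\xi-\nabla h(\xi)|\le\Lambda\theta$ on $N$, and put

$$
U=\{\theta\xi:\ |\xi|\le1,\ |\nabla h(\xi)|\le2\Lambda\theta\},\qquad W=\{|S|\le3\Lambda\}.
$$

If $|\nabla h(\xi)|\ge2\Lambda\theta$, then $m_\xi$ has no zero in $N$. Outside $N$ it equals $\theta S+\nabla h(\xi)$, which has exactly one zero there, and this zero is nondegenerate. So every $q\notin\operatorname{int}U$ is simple.

For small $\theta$, the sets $U$ and $W$ are disjoint, and near $U\times W$ we have

$$
F=\langle q,\tilde S(x)\rangle+h(q/\theta)+b(x),
$$

which has finite rank. For $q\in U$, the only zero of $s_q$ outside $\operatorname{int}W$ is $q$.

Apply Proposition A.3 and take $i$ large. By stability, points outside $\operatorname{int}U$ remain simple, and for $q\in U$ the only zero outside $W$ is still $q$. By property 3, the zeros in $W$ lie in a single fiber of $\tilde S$. Hence $\operatorname{vis}(\Phi_i)\le\mu+2$. ∎

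## B. Phase I Analysis

**Lemma B.1.** *A function $h$ with all critical points in $B_1$ can be modified outside $B_2$ so that it belongs to a base pair.*

*Proof.* Near $0$, the radial derivative of $h\circ R_0$ is bounded, while that of $\ell(\cdot,0)$ tends to infinity. Outside $B_1$ we have $\nabla u=\nabla(h\circ R_0)\ne0$. Thus the critical set $Z$ of $u$ is a compact subset of $B_1\setminus\{0\}$.

Take a cutoff compactly supported in $B_1\setminus\{0\}$ and equal to $1$ near $Z$. Subtract its product with $\langle a,q\rangle$ from $h\circ R_0$. This changes $h$ only outside $B_2$. For small $a$ it creates no critical point of $h$, and the new critical points of $u$ solve $\nabla u=a$ for the old $u$.

Choose $a$ outside the null set $\nabla u(\{q^1q^d=0\})$. Then $S^1S^d\ne0$ on the new compact critical set, and any small $\epsilon$ works. ∎

The next lemma is the only place where $\chi(M)=0$ is used.

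**Lemma B.2.** *If $\chi(M)=0$, there are $h\in C^\infty(M)$, an open set $\Omega\subset B_1$, and a compact set $\Omega_0\subset\Omega$ containing all critical points of $h$, such that*

$$
\partial_dh\le1\ \text{ on }\Omega,\qquad \partial_dh=1\ \text{ on }\Omega\setminus\Omega_0 .
$$

*Proof.* Let $X$ be a nowhere vanishing vector field. Take finitely many charts $\mathbb R^{d-1}\times(-3,3)$, with coordinates $(y,t)$, in which $X$ is a positive multiple of $\partial_t$. Choose them so that the cores $\{|y|\le1\}\times[-1,1]$ cover $M$.

We choose disjoint compact discs transverse to $X$, one chart at a time. Each segment $\{y\}\times[1,2]$ meets the earlier discs finitely often. So there are a closed disc $D_y$ about $y$ and a height $t_y\in(1,2)$ such that $D_y\times\{t_y\}$ misses them. Keep finitely many $D_y$ whose interiors cover $\{|y|\le1\}$, and perturb their heights to be distinct. When all charts are done, thicken the discs to disjoint compact cylinders $Q_i=D_i\times I_i$ with $I_i\subset(1,2)$.

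Choose $\beta_i(y)\ge0$, compactly supported in $\operatorname{int}D_i$, so that the sets $\{\beta_i>0\}\times[-1,1]$ cover $M$. Choose $k_i\in C_c^\infty(-3,3)$ with $k_i'>0$ on $[-1,1]$ and $k_i'\ge0$ outside a compact subset of $\operatorname{int}I_i$. Then $h=\sum_i\beta_i(y)k_i(t)$ satisfies $Xh>0$ outside a compact subset of $\bigcup_i\operatorname{int}Q_i$.

On $Q_i$, choose a smooth positive $p\ge\partial_th$ with equality near $\partial Q_i$. In the coordinates $\xi=(y,\int p\,dt)$ we have $\partial_dh=\partial_th/p\le1$, with equality near $\partial Q_i$.

Round the corners of the $Q_i$. By the disc theorem, a diffeomorphism of $M$ carries them into $B_1$ by maps of the form $c(\pm\xi^1,\xi^2,\dots,\xi^d)+a_i$, with a common $c>0$. Transport $ch$ by this diffeomorphism, and let $\Omega$ be the union of the interiors of the images. ∎

The next lemma supplies the layers in which a critical point determines its target.

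**Lemma B.3.** *Given $\epsilon>0$, there are smooth maps $S_j:Y\to\mathbb R^d$ and $\rho_j:Y\to[0,1]$, $1\le j\le J$, with the following properties.*

1. *$S_j=S$ outside a compact subset of $N$, and $\sum_j\rho_j\ge1$.*
2. *Each $\rho_j$ equals $1$ on $\{S^d<-10\epsilon\}$ and is locally constant on $O$. Moreover $\langle x,\nabla\rho_j\rangle$ is bounded near $0$.*
3. *For every $\theta>0$ and every $w\in\mathbb R^d$, the map $\theta S_j+e_d-\rho_jw$ has exactly one zero, which is nondegenerate.*

*Proof.* Let $\alpha$ be smooth and nondecreasing, with $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$. On $\mathbb R^d$ define

$$
\rho^\pm(y)=1-\alpha(\pm y^1/\epsilon)\,\alpha(y^d/\epsilon).
$$

Let $H_\pm$ be a diffeomorphism of $\mathbb R^d$, compactly supported in $\{|y|<10\epsilon\}$, with $H_\pm(0)=3\epsilon(\pm e_1+e_d)$. Thus $\rho^\pm(H_\pm(0))=0$. Our pairs have the form

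$$
S_j=H_\pm\circ S\circ\phi,\qquad \rho_j=\rho^\pm\circ S_j,
$$

where $\phi$ is a diffeomorphism compactly supported in $N$. Note that $\rho_j=1$ on the open set $\{\pm S_j^1<\epsilon\}$.

The two such open sets with $\phi=\mathrm{id}$ cover $Y\setminus N$. Since $N$ is connected, for each $x\in N$ we can choose $\phi$ with $H_+(S(\phi(x)))=0$. By compactness, finitely many of these open sets cover $Y$. This proves property 1.

Property 2 follows from the formula for $\rho^\pm$, because $S_j=S$ off $N$. For its last assertion, $S$ is homogeneous of degree $-3$ near $0$, and $\langle y,\nabla\rho^\pm(y)\rangle$ is bounded.

For property 3, we first solve $\theta y+e_d=\rho^\pm(y)w$. Its solutions are the points

$$
y(t)=(tw-e_d)/\theta\quad\text{with}\quad t=\rho^\pm(y(t))\in[0,1].
$$

Each of the two factors $\alpha(\cdot)$ has a nonpositive argument at $t=0$, and that argument is affine in $t$. For $t\ge0$, each factor is therefore either identically zero or nondecreasing. So $\rho^\pm(y(t))$ is nonincreasing and starts at $1$. There is exactly one solution $t$, and $t>0$.

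At this solution, the Jacobian determinant of $\theta y+e_d-\rho^\pm(y)w$ is

$$
\theta^d\bigl(1-\theta^{-1}\langle\nabla\rho^\pm,w\rangle\bigr)\ge\theta^d .
$$

Since $\rho^\pm(y)=t>0$, we have $y\ne H_\pm(0)$. Finally, $S_j$ is a diffeomorphism over $\mathbb R^d\setminus\{H_\pm(0)\}$, so $y$ has exactly one preimage and it is regular. ∎

**Proof of Proposition A.1.** Take $h,\Omega,\Omega_0,\epsilon$ from Lemmas B.2 and B.1, and $S_j,\rho_j$ from Lemma B.3. Put $\omega(\xi)=\xi^d-h(\xi)$. Then $\partial_d\omega\ge0$ on $\Omega$, and $\partial_d\omega=0$ on $\Omega\setminus\Omega_0$. Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $\Omega_0$.

Choose disjoint open arcs $I_0,\dots,I_J$ in $\mathbb R/\mathbb Z$. Choose smooth $b_j\ge0$ of integral $1$, supported in $I_j$. For $j\ge1$, choose smooth $c_j$ supported in $I_j$ and equal to $1$ near $\operatorname{supp}b_j$. With $\bar\rho=\sum_j\rho_j-1\ge0$, define

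$$
\Gamma(\tau,x)=\int_0^\tau\Bigl(1+b_0(t)\bar\rho(x)-\sum_{j\ge1}b_j(t)\rho_j(x)\Bigr)dt .
$$

The integrand has mean zero, so $\Gamma$ is periodic in $\tau$. Put $n=\theta^{-1/2}$ and

$$
A(\xi,x)=\zeta(\xi)\Bigl[\frac1n\,\Gamma(n\omega(\xi),x)+\theta\sum_{j\ge1}c_j(n\omega(\xi))\,\langle\xi,S_j(x)-S(x)\rangle\Bigr].
$$

The function $\Gamma$ is affine in the $\rho_j(x)$, with smooth periodic coefficients. Each $S_j-S$ is compactly supported in $N$. Hence properties 1 and 2 of Lemma B.3 give (C1) and (C2). It remains to count the zeros of $m_\xi$.

*Case 1: $\xi\notin\Omega$.* Here $m_\xi=\theta S+\nabla h(\xi)$ with $\nabla h(\xi)\ne0$, so (1) applies.

*Case 2: $\xi\in\Omega_0$ and $n\omega(\xi)\in\operatorname{supp}b_j$ for some $j\ge1$.* Near $\xi$ we have $\zeta=c_j=1$, and the other $c_i$ vanish. Since $\nabla h+\nabla\omega=e_d$,

$$
m_\xi=\theta S_j+e_d-\rho_jw,\qquad w=b_j(n\omega(\xi))\,\nabla\omega(\xi).
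$$

Property 3 of Lemma B.3 applies.

*Case 3: all other $\xi\in\Omega$.* Write $m_\xi=\theta S+v$. Uniformly in $\xi$ and $x$,

$$
v^d(x)=\partial_dh+\zeta\,\partial_\tau\Gamma\,\partial_d\omega+O(\sqrt\theta).
$$

If $\xi\notin\Omega_0$, the main terms sum to $1$. If $\xi\in\Omega_0$, then $\zeta=1$ and $\partial_\tau\Gamma\ge1$, so they sum to at least $1$. For small $\theta$ we therefore have $v^d\ge\frac12$, and every zero satisfies $S^d\le-1/(2\theta)<-10\epsilon$.

On $\{S^d<-10\epsilon\}$, the function $A$ is independent of $x$, so $v$ is a constant $v_0$. The unique solution of $S=-v_0/\theta$ lies in this set and is nondegenerate. ∎

## C. Phase II Analysis

**Proof of Proposition A.2.** Let $R_\theta$ be a diffeomorphism of $M$, radial in $B_3$, that equals $q/\theta$ on $B_{2\theta}$ and $R_0$ outside $B_{3\theta}$. Put $h_\theta=h\circ R_\theta$. All its critical points lie in $B_\theta$.

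Take $\beta\in C_c^\infty(B_2)$ equal to $1$ on $B_{3/2}$, and put $\kappa(x)=1-\beta(x/\sqrt\theta)$. Define

$$
\begin{aligned}
L(q,x)&=\kappa(x)\,\beta(q/\theta)\,\bigl[\ell(0,x)+\langle q,S(x)\rangle-\ell(q,x)\bigr],\\
P(q,x)&=L(q,x)+\kappa(x)\,A(q/\theta,x),\\
E(q,x)&=\ell(q,x)+h_\theta(q)+h_\theta(x)+P(q,x)+P(x,q).
\end{aligned}
$$

The term $L$ replaces $\ell$ by its linearization in $q$. The function $P$ is smooth on $M\times M$ and vanishes unless $|q|<2\theta$ and $|x|>\sqrt\theta$. For $|q|\le2\theta$, $|x|\ge\sqrt\theta$ and $a,b\in\{0,1\}$, Taylor's theorem gives

$$
|\nabla_q^a\nabla_x^bL|\le C\theta^{2-a}|x|^{-4-b},\qquad |\nabla_x^b(G_q-S)|\le C\theta\,|x|^{-4-b}. \tag{2}
$$

Choose a smooth $\psi:\mathbb R\to(0,\infty)$ with $\psi'>0$ and $\psi(t)=-1/t$ for very negative $t$. We also require $\psi'=1$ on a half-line containing all values of $E$ on $\{\operatorname{dist}\ge\theta\}$. Put $F=\psi\circ E$.

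Near the diagonal, $F=t^2/(1-t^2H)$, where $t=\operatorname{dist}(q,x)$ and $H=E-\ell$ is smooth. So $F$ extends to a landscape, and assertion 3 holds by construction. Off the diagonal, $s_q$ is a positive multiple of $d_qE$. We now find the zeros of $x\mapsto\nabla_qE(q,x)$ in four ranges of $q$.

**Range 1: $q=\theta\xi$ with $|\xi|\le2$.** The transposed term $P(x,q)$ vanishes, and

$$
\theta\nabla_qE=\theta G_q+\theta\nabla_qL+\nabla h(\xi)+\kappa\nabla_\xi A .
$$

For $|x|\le2\sqrt\theta$, the first term has norm at least $c\theta^{-1/2}$. The others are bounded, by (2) and (C1). So there is no zero there, and the same argument applies to $m_\xi$. For $|x|>2\sqrt\theta$ and $|\xi|\le1$, the expression equals $m_\xi(x)$. This proves assertion 2.

For $|x|>2\sqrt\theta$ and $1\le|\xi|\le2$, the expression is $\theta S+\nabla h(\xi)+e$, where

$$
c\le|\nabla h(\xi)|\le C,\qquad |\nabla_x^be|\le C\theta^2|x|^{-4-b}.
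$$

There is no zero with $|x|\ge\frac12$. For $|x|<\frac12$, substitute $x=\theta^{1/3}z$, so that $|z|\ge\theta^{1/6}$. The equation becomes

$$
-2z/|z|^4+\nabla h(\xi)+e=0,\qquad |\nabla_z^be|\le C\sqrt\theta\,|z|^{-3-b}.
$$

All solutions lie in a fixed annulus. By stability there is exactly one, and it is nondegenerate.

**Range 2: $2\theta<|q|<\sqrt\theta$.** Both $P$-terms vanish, so $q$ is simple by (1).

In the remaining two ranges, $h_\theta=h\circ R_0$ and

$$
\nabla_qE=G_q(x)+\nabla(h\circ R_0)(q)+\nabla_q[P(x,q)]. \tag{3}
$$

The last term vanishes unless $|x|<2\theta$.

**Range 3: $\sqrt\theta\le|q|\le r$, for a small constant $r$.** For $|x|\le2\theta$,

$$
\langle q,G_q(x)\rangle=\frac{2\langle q,q-x\rangle}{|q-x|^4}\ge|q|^{-2}.
$$

The inner products of $q$ with the other two terms of (3) are bounded independently of $\theta$. This follows from the bounded radial derivative of $h\circ R_0$, together with (2), (C1) and $|q|\,|\nabla\kappa(q)|\le C$.

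Fix $r$ so small that $r^{-2}$ exceeds the sum of these bounds. Then (3) has no zero in $\{|x|\le2\theta\}$, with or without its last term. So $q$ is simple by (1).

**Range 4: $|q|\ge r$.** Here $\kappa(q)=1$. By (2), the map $x\mapsto\nabla_q[L(x,q)]$ is $O(\theta)$ in $C^1$. By (1) and stability, the expression (3) without its $A$-term has exactly one zero, which is nondegenerate.

The $A$-term vanishes identically in $x$ when $q\in O$, by (C2). Otherwise it is $o(1)$ and is supported in $|x|\le\theta$. For such $x$, the rest of (3) equals $\nabla u(q)+O(\theta)$. By the definition of a base pair, $|\nabla u|\ge c$ on the compact set $\{|q|\ge r\}\setminus O$. So the $A$-term creates no zero and vanishes near the existing one. This completes the proof of assertion 1. ∎

## D. Phase III Analysis

**Lemma D.1.** *Let $F\in C_c^\infty(\mathbb R^m\times\mathbb R^m)$ be real and symmetric. There is a smooth, radial, radially nonincreasing function $k$ with arbitrarily small support such that the kernel $k(q-x)-\delta F(q,x)$ is positive semidefinite for small $\delta>0$.*

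*Proof.* Let $k_0=b*b$, where $b\ge0$ is a radially nonincreasing bump with small support. Then $k_0$ is radially nonincreasing, as one sees by writing $b$ as a mixture of indicators of balls. Also $\hat k_0\ge0$. After multiplying by a constant, $\hat k_0\ge1$ on the unit ball.

Let $D_0$ be the unit ball and $D_j=\{2^{j-1}<|\zeta|\le2^j\}$ for $j\ge1$. The numbers $p_j=\iint_{D_j\times\mathbb R^m}|\hat F|^2$ decay faster than every power of $2^{-j}$. Put

$$
a_j=p_j^{1/4}+2^{-j^2},\qquad k(y)=\sum_{j\ge0}a_j2^{jm}k_0(2^jy).
$$

Then $k$ is smooth and $\hat k\ge a_j$ on $D_j$. Since $\iint_{D_i\times D_j}|\hat F|^2\le\min(p_i,p_j)\le a_i^2a_j^2$,

$$
\iint\frac{|\hat F(\zeta,\zeta')|^2}{\hat k(\zeta)\hat k(\zeta')}\le\Bigl(\sum_ja_j\Bigr)^2<\infty .
$$

For every finite signed measure $\nu$, Fourier inversion and Cauchy–Schwarz now give

$$
\Bigl|\iint F\,d\nu\,d\nu\Bigr|\le C\int\hat k\,|\hat\nu|^2=C'\iint k(q-x)\,d\nu\,d\nu .
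$$

Any $\delta\le1/C'$ works. ∎

**Proof of Proposition A.3.** By Nash's theorem, regard $(M,g)$ as a Riemannian submanifold of some $\mathbb R^m$. Put $F_0=\frac12\|q-x\|^2$. Fix cutoffs $\alpha,\beta$ with disjoint supports, equal to $1$ near $U$ and $W$ respectively, such that $F$ has finite rank on the product of their supports. All changes near the diagonal will avoid this product.

*Step 1: normalizing near the diagonal.* Write $q=\exp_xv$ and $\mathcal D=v\cdot\partial_v$. For small $v$ we have $\mathcal DF,\mathcal DF_0\ge c|v|^2$ and $|F-F_0|\le C|v|^2$.

Choose a logarithmic cutoff $\phi$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ for $t\ge\varepsilon$, such that $|t\phi'(t)|\le\varepsilon$. For small $\varepsilon$, the function $\phi(|v|)F+(1-\phi(|v|))F_0$ has positive $\mathcal D$-derivative on $0<|v|\le\varepsilon$. Replacing $F$ by it changes no zero of any $s_q$. So we may assume $F=F_0$ near the diagonal.

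*Step 2: a positive kernel.* Extend $F$ to a symmetric test function on $\mathbb R^m\times\mathbb R^m$. Apply Lemma D.1, with $k(q-x)$ supported inside the region where $F=F_0$. We obtain a positive semidefinite kernel $K=k(q-x)-\delta F$ on $M$.

Near the diagonal, $k(0)-K$ is a function of $\|q-x\|$ whose derivative is positive for $q\ne x$. Elsewhere it equals $k(0)+\delta F$. Its Hessian in $q$ on the diagonal is $c_*g$ for a constant $c_*>0$. Thus $F^*=(k(0)-K)/c_*$ satisfies assertion 1.

*Step 3: finite dimension.* Project $K$, in both variables, onto the first $i$ Laplace eigenfunctions. The resulting kernels $K_i$ are positive semidefinite, have finite rank, and converge to $K$ in $C^\infty$. Write $K_i=\langle\Psi_i(q),\Psi_i(x)\rangle$, with $\Psi_i$ smooth and finite-dimensional. The metrics induced by $\Psi_i$ converge uniformly to $c_*g$.

*Step 4: exactness near $U\times W$.* The function $\alpha(q)\beta(x)(K-K_i)$ has finite rank and tends to $0$ in $C^\infty$. Fix $s>d/2+1$ and take its singular value decomposition $\sum_l\lambda_lu_l(q)v_l(x)$ in $H^s\otimes H^s$. The $u_l$ and $v_l$ are smooth and are supported in $\operatorname{supp}\alpha$ and $\operatorname{supp}\beta$ respectively.

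Sobolev embedding and Bessel's inequality give $\sum_l(|u_l|^2+|du_l|^2)\le C$ pointwise, and likewise for the $v_l$. Since $\max_l\lambda_l\to0$, the map $\bigl(\sqrt{\lambda_l}\,(u_l+v_l)\bigr)_l$ tends to $0$ in $C^1$. Append it to $\Psi_i$. Now $\langle\Psi_i(q),\Psi_i(x)\rangle=-\delta F$ near $U\times W$.

*Step 5: exact isometry.* Choose $c_i\to c_*$ such that $g_i=c_ig-\Psi_i^*(\mathrm{Eucl})$ is positive definite. Then $g_i\to0$ uniformly. Take a smooth function $\vartheta$ equal to $0$ near $U$ and to $\pi/2$ near $W$. Choose positive $r_i\to0$ with $g_i-r_i^2\,d\vartheta^2$ positive definite.

By Nash's theorem, this last metric is induced by a Euclidean map $\Theta_i$. Wrapping each coordinate isometrically around a small circle, we may assume $\|\Theta_i\|\equiv r_i$. The map $(\Theta_i\cos\vartheta,\Theta_i\sin\vartheta)$ induces $g_i$ and tends to $0$ in $C^1$. Its values near $U$ are orthogonal to its values near $W$. Hence

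$$
\Phi_i=c_i^{-1/2}\,(\Psi_i,\ \Theta_i\cos\vartheta,\ \Theta_i\sin\vartheta)
$$

is an isometric immersion satisfying assertion 3.

We have $s_q^\Phi(x)=d\Phi_q^{\,T}(\Phi(q)-\Phi(x))$. So a block of coordinates that is small in $C^1$ changes $s_q^\Phi$ by a term that is small in $C^1$ as a function of $x$. Together with Step 3, this gives assertion 2.

Finally, $\Phi_i(q)=\Phi_i(x)$ implies $s_q^{\Phi_i}(x)=0$. For large $i$, stability excludes this for distinct points in a fixed neighborhood of the diagonal. The uniform convergence $F_{\Phi_i}\to F^*$ excludes it elsewhere. So $\Phi_i$ is an embedding. ∎

## E. Topological Obstructions

**Proof of Theorem 3(a).** Suppose $\operatorname{vis}(\Phi)=2$ and $\chi(M)\ne0$. Write $V(q)=\{q,f(q)\}$. The diagonal $\Delta$ is isolated in the zero set of $s$, so the graph $\Gamma_f$ is closed and $f$ is continuous.

Use rational coefficients, and let $\nu\in H^d(M)$ evaluate to $1$ on $[M]$. The map $s$ is a section of the pullback of $T^*M$ from the first factor of $M\times M$. The Euler class of this bundle is $\chi(M)\,\nu\times1$, and it vanishes on the complement of $\Delta\sqcup\Gamma_f$. By Poincaré–Lefschetz duality, it is dual to $a[\Delta]+b[\Gamma_f]$ for some $a,b\in\mathbb Q$. Thus, whenever $\deg\alpha+\deg\beta=d$,

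$$
\chi(M)\,\langle\nu\alpha\times\beta,[M\times M]\rangle=a\,\langle\alpha\beta,[M]\rangle+b\,\langle\alpha\,f^*\beta,[M]\rangle .
$$

Taking $(\alpha,\beta)=(\nu,1)$ gives $b=-a$. Taking $(1,\nu)$ gives $\chi(M)=a(1-\deg f)$, so $a\ne0$ and $\deg f\ne1$. The remaining choices give $f^*\beta=\beta$ for $0<\deg\beta<d$.

If some such $\beta$ were nonzero, there would be $\alpha$ with $\alpha\beta=\nu$. Then $f^*\nu=\nu$, contradicting $\deg f\ne1$. So $M$ is a rational homology sphere. ∎

**Proof of Theorem 3(b).** Use $\mathbb F_2$ coefficients. Following Karasev (2010), we build closed manifolds $X_j$ of $2^j$-point configurations, with bundle projections $\pi_j:X_j\to M$ recording their centers.

Put $X_0=M$ and $\delta_j=3^j\delta$, with $\delta$ small. A point of $X_{j+1}$ is a triple $(v,a,b)$, taken modulo $(v,a,b)\sim(-v,b,a)$. Here $v$ is a unit tangent vector, and $a,b\in X_j$ have centers $\exp(\delta_jv)$ and $\exp(-\delta_jv)$. Its center is the base point of $v$, and its configuration is the union of those of $a$ and $b$. The points are distinct because $\sum_{i<j}\delta_i<\delta_j/2$.

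Let $\Lambda_j\to X_j$ be the bundle of real functions on the configuration with sum zero. Put

$$
z_j=w_{\mathrm{top}}(\Lambda_j)^d,\qquad y_j=(\pi_j)_!\,z_j\in H^{2^j-1}(M).
$$

Let $t$ be the first Stiefel–Whitney class of the tautological line bundle on $\mathbb P(TM)$. Let $\mathcal P$ be the external Steenrod square (Steenrod & Epstein, 1962). The bundle $\Lambda_{j+1}$ is the sum of $(\Lambda_j\times\Lambda_j)/\mathbb Z_2$ and the tautological line, so $z_{j+1}=\mathcal P(z_j)\,t^d$.

We push forward first to $\mathbb P(TM)$ and then to $M$. The operation $\mathcal P$ commutes with Gysin maps. The map $v\mapsto(\exp\delta_jv,\exp(-\delta_jv))$ is equivariantly homotopic to the diagonal, where $\mathcal P(y)$ restricts to $\sum_i\mathrm{Sq}^i(y)\,t^{\deg y-i}$. Finally, $t^{d-1+i}$ pushes forward to the dual Stiefel–Whitney class $\bar w_i(M)$. Hence

$$
y_0=1,\qquad y_{j+1}=\sum_{i=0}^{2^j-1}\mathrm{Sq}^i(y_j)\,\bar w_{2^j-i}(M).
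$$

On $\mathbb{RP}^{2k-2}\times\{\mathrm{pt}\}$ we have $\bar w(M)=(1+\iota)^{-(2k-1)}=1+\iota$, where $\iota$ generates the cohomology. The recurrence restricts to $y_{j+1}=y_j^2\,\iota$. For $2^j=k$, the class $y_j$ therefore restricts to $\iota^{k-1}\ne0$, and so $z_j\ne0$.

Evaluating $s_q$ at the $k$ points of a configuration gives a section of $T^*M\boxtimes(\mathbb R\oplus\Lambda_j)$ over $M\times X_j$. The class $w_d(M)$ annihilates every positive-degree class of $M$. So the top Stiefel–Whitney class of this bundle is

$$
w_d(M)\cdot w_{\mathrm{top}}(T^*M\boxtimes\Lambda_j)=w_d(M)\times z_j .
$$

This is nonzero because $\chi(M)=1$, so the section has a zero. Thus some $V(q)$ contains $k\ge2$ distinct points within distance $O(\delta)$ of each other. Since $q$ is uniformly isolated in $V(q)$, none of them equals $q$ when $\delta$ is small. Hence $\#V(q)\ge k+1$.

By the maximality of $k$ and the evenness of $d$, we have $4k-2\ge d+2$. This gives $k+1\ge d/4+2$. ∎
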